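# Fitting Compatible Disjunctions with Few Non-indicators: Noisy Labels and Many Classes

Claude

*Autonomous unpublished manuscript*

## 1. The Most Consistent Compatible Hypothesis

We use the model of Balcan, Berlind, Ehrlich and Liang (2013), which builds on Balcan and Blum (2010). An example is a nonempty subset of a set $V$ of $n$ variables. A two-sided disjunction is a map $h:V\to\{+,-,0\}$, and $Z(h)=h^{-1}(0)$ is its set of *non-indicators*. It labels an example $x$ positive exactly when $x$ contains a variable of sign $+$. It is *compatible* with $x$ when exactly one of the two signs occurs in $x$. For a distribution $D$, the set $C_{D,\chi}(\epsilon)$ consists of the hypotheses that are incompatible with at most $\epsilon$ of its mass.

We are given a labeled set $L$ and an unlabeled set $U$, of total size $N$. We assume that $U$ includes the examples of $L$.

Balcan et al. prove that finding a consistent compatible hypothesis is NP-hard. To output a compatible hypothesis, their algorithms need the number $k$ of non-indicators to be small. They also need each non-indicator to occur with probability at least $\epsilon_0$, so that the labeled data reveal it. With noisy labels there is usually no consistent hypothesis at all.

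We ask how close one can get to the *most* consistent compatible hypothesis, assuming nothing about the labels or the distribution. Let $\mathrm{OPT}_k$ be the least number of errors on $L$ among hypotheses that are compatible with $U$ and have at most $k$ non-indicators. We prove the following.

- One can achieve $(1+\gamma)\mathrm{OPT}_k$ errors in time $O(1/\gamma)^kN^{O(1)}$, with full compatibility and at most $k$ non-indicators (Theorem 2).
- Under the Strong Exponential Time Hypothesis, the exponent $k$ cannot be lowered by any constant factor (Theorem 3).
- Under random classification noise, time $2^{O(k)}N^{O(1)}$ suffices for every accuracy. The label bound improves on Theorem 7 of Balcan et al. and does not involve $\epsilon_0$ (Theorem 4).
- With any number of classes, a consistent compatible hypothesis with at most $k$ non-indicators can be found, if one exists, in time $2^{O(k)}N^{O(1)}$ (Theorem 6).

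The closest algorithmic work concerns graph separation. When examples have at most two variables, the consistent case asks for an independent set that separates given terminals. Marx, O'Sullivan and Razgon (2013) showed that this is fixed-parameter tractable for two terminals. Lokshtanov et al. (2020) improved the dependence to $2^{k^{O(1)}}$ and extended tractability to any number of terminals. Kim et al. (2021) solve weighted two-terminal cuts with dependence $2^{O(k\log k)}$, and Kim et al. (2022) solve weighted multicuts with dependence $2^{k^{O(1)}}$. Kumabe (2026) and Anand et al. (2026) give single-exponential algorithms for certain edge-cut problems.

Theorem 6 includes independent and weighted *vertex* multiway cut, for which we know of no earlier single-exponential algorithm. We also know of no earlier approximation scheme for $\mathrm{OPT}_k$.

Several ingredients are borrowed. Decomposing along minimum separators is from Marx et al., and guessing in order to increase a flow is from Kim et al. (2021). The measure "twice the budget minus the flow" and branching on an extreme minimum cut are from Chen, Liu and Lu (2009). Sampling terminals for a separator goes back at least to Feige and Mahdian (2006).

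Section 2 gives the search procedure behind all our algorithms. Section 3 treats noisy labels, and Section 4 treats many classes. We do not optimize constants.

## 2. Searching for the Non-indicators

We first turn errors on examples into errors on variables. For each $(x,y)\in L$, create a *probe* variable $z$ with label $y$, and add $\{z\}$ and $x\cup\{z\}$ to $U$. A compatible hypothesis extends uniquely, by $h(z)=h(x)$. Its errors are then the probes whose value differs from their label.

We also allow *fixed* variables with prescribed signs, provided every example contains a non-fixed variable. Let $G$ be the commonality graph, in which two variables are adjacent if they share an example of $U$. A compatible hypothesis never gives opposite signs to adjacent variables. For a set $R$, write $\partial R$ for its set of outside neighbors.

The main idea is to cut $G$ into regions along minimum separators without guessing the values on those separators. We keep tentative values instead, and guess a true value only when a path between the two signs is gained or lost. This happens $O(k)$ times along any branch. The rules are described below, and Algorithm 1 and Lemma 1 give the formal statements.

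A *cell* is a tuple $(R,\sigma,F,\mathcal P,b)$ with the following parts.

- $R$ is a nonempty connected set of non-fixed variables, and $\sigma:\partial R\to\{+,-,0\}$.
- $\mathcal P$ is a family of $\ell$ paths. Each runs from a vertex with $\sigma=+$ to a vertex with $\sigma=-$. Their interiors are nonempty, pairwise disjoint and contained in $R$.
- $F\subseteq\partial R$ is the set of *tentative* vertices. Each is an end of exactly one path of $\mathcal P$.
- $b$ is an integer budget. A cell with $b<\ell$ is discarded when it is created.

An assignment *agrees* with the cell if it equals $\sigma$ on $\partial R\setminus F$. The cell is *two-signed*, *one-signed* or *signless* according to how many signs $\sigma$ takes. In the last two cases, $\mathcal P=F=\emptyset$.

For a two-signed cell, let $I_+$ and $I_-$ be the sets of vertices of $R$ that have a boundary neighbor with $\sigma=+$ and $\sigma=-$, respectively. One of the following three rules creates the children of a cell.

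**Augment.** This applies to a two-signed cell if $G[R]$ has $\ell+1$ disjoint paths from $I_+$ to $I_-$. One flow augmentation finds such paths while keeping the sets of first and last vertices of the old interiors. It adds one new first vertex and one new last vertex. Choose boundary neighbors $u$ and $v$ of these, with $\sigma(u)=+$ and $\sigma(v)=-$.

To *inspect* an old path, branch over all assignments to its tentative ends, write the assignment into $\sigma$, and remove those ends from $F$. If some value changed, delete the path and decrease $b$ by one; the result is a child. There are at most eight such children, and one branch continues.

Inspect the path ending at $u$ if $u\in F$. In the continuing branch, inspect the path ending at $v$ if $v$ is still in $F$. The branch that continues after both steps gives one last child, which carries the $\ell+1$ new paths. These are attached to the boundary through the old attachments and through $u$ and $v$.

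**Split.** This applies to all other two-signed cells. Since $R$ is connected, $\ell\ge1$. By Menger's theorem, some $X\subseteq R$ of size $\ell$ meets all paths from $I_+$ to $I_-$ in $G[R]$. It has exactly one vertex $x_P$ on each $P\in\mathcal P$.

Each component $R'$ of $G[R\setminus X]$ misses $I_-$ or $I_+$. Suppose it misses $I_-$; the other case is symmetric. Keep $\sigma$ on $\partial R'\setminus X$, and give the sign $-$ to $\partial R'\cap X$.

A path $P$ *survives* if its part from the positive end to $x_P$ has nonempty interior contained in $R'$. Otherwise it is *lost*. The surviving parts form $\mathcal P'$, and their ends in $F\cup X$ form $F'$.

Suppose $j$ paths are lost. Every vertex of $(F\cup X)\cap\partial R'$ outside $F'$ is the positive end or the vertex $x_P$ of a lost path, so there are at most $2j$ of them. For each assignment to these vertices, create a child on $R'$ with that assignment written into $\sigma$ and with budget $b-j$.

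**Pivot.** This applies to the remaining cells. A *pivot* is a vertex $z\in R$ together with a value for it.

- In a signless cell, take any $z$ and try all three values.
- In a one-signed cell with sign $y$, let $M$ be the set of probes in $R$ labeled $-y$. If $M\ne\emptyset$, draw $r$ independent uniform elements of $M$ and try each with the value $-y$.

For each pivot put $X=\{z\}$, and create one child on each component of $G[R\setminus X]$. The child has no paths, and its boundary values come from $\sigma$ and the pivot. Its budget is $b-1$ if the pivot value is $0$, or if both parent and child are one-signed. Otherwise its budget is $b$.

**Algorithm 1** Fitting a Compatible Hypothesis

```
Input: data sets U and L, parameters k and r ≥ 1
for each component R of G minus the fixed variables do
    Create a root (R, σ, ∅, ∅, k), with σ given by the fixed variables
Apply Augment, Split and Pivot until all cells are processed
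for each cell, bottom up, each τ on ∂R agreeing with it, and each i ≤ k do
    Store as T[τ, i] the candidate with the fewest errors
        among those with at most i non-indicators
Output: the best union of root entries with at most k non-indicators
```

A *candidate* is an assignment to $R$, obtained as follows.

- After Augment, the candidates are the entries for $\tau$ in the child with which $\tau$ agrees.
- After Split or Pivot, take an assignment $\xi$ to $X$: any assignment for Split, and any tried pivot for Pivot. Check that $\tau\cup\xi$ is compatible with the examples that meet $R$ only in $X$. Then add, for each component of $G[R\setminus X]$, an entry for $\tau\cup\xi$ in the child with which it agrees. A knapsack computation finds the best such combination.
- In a one-signed cell with sign $y$, a further candidate *fills* all of $R$ with $y$.

To state the guarantee, let $h$ be compatible with $U$, with $|Z(h)|\le k$. A *descent along $h$* starts at all the roots. From a two-signed cell it moves to the children with which $h$ agrees. From a signless cell it moves to the children of the pivot $(z,h(z))$. At a one-signed cell it either stops, or moves to the children of one tried pivot of the form $(z,h(z))$. Let $h'$ be obtained from $h$ by filling every cell where the descent stops.

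The *charges* of $h$ in a cell are its non-indicators in $R$ and the vertices $u\in F$ with $h(u)\ne\sigma(u)$. The *slack* is $b$ minus the number of charges.

**Lemma 1.** *Algorithm 1 runs in time $(192r)^k\,r\,N^{O(1)}$. Its output is compatible with $U$ and has at most $k$ non-indicators. In any descent along $h$, the slack never decreases and no discarded cell is reached. Moreover, $h'$ is compatible with $U$, $Z(h')\subseteq Z(h)$, and the output makes no more errors than $h'$.*

*Proof.* **The Slack:** Suppose $h$ agrees with a cell. Every path of $\mathcal P$ contains a charge, since otherwise $h$ would change sign along it without taking the value $0$. No two paths share a charge. Thus nonnegative slack implies $b\ge\ell$. The slack is nonnegative at the roots, so it remains to check each rule.

In Augment, $b$ decreases only when a charge leaves $F$, and no new charge appears.

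In Split, suppose $R'$ misses $I_-$. The part of any path after $x_P$ avoids $R'$. Indeed, its vertices in $R$, if there are any, form a connected set that avoids $X$ and meets $I_-$. A lost path therefore avoids $R'$ entirely, and it contains a charge of the parent that the child does not inherit.

A new charge of the child can only be a vertex $x_P$ of a surviving path with $h(x_P)=+$. In that case, the part of $P$ after $x_P$ contains a charge that the child does not inherit. All the uninherited charges we have named lie on different paths, so they are distinct. Hence the number of charges falls by at least $j$.

In Pivot, a pivot of value $0$ is itself a charge that disappears. Suppose instead that parent and child are both one-signed. The parent has a boundary vertex $u$ with $h(u)=y$, and $u$ is not adjacent to $z$ because $h(z)=-y$. So some component of $G[R\setminus\{z\}]$ is adjacent to both $u$ and $z$. That component contains a non-indicator, and it is not the child's region.

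**The Tables:** An example that meets $R$ lies in $R\cup\partial R$, and it meets at most one component of $G[R\setminus X]$. By induction, every entry together with its $\tau$ is compatible with all examples meeting $R$. Thus the output is compatible.

The regions where the descent stops are pairwise disjoint and non-adjacent, and $h$ takes only one sign on the boundary of each. So $h'$ is compatible and $Z(h')\subseteq Z(h)$. Also, $h'=h$ on the boundary of every visited cell. By induction from the bottom, the entry $T[h|_{\partial R},\,|Z(h')\cap R|]$ of each visited cell exists and makes no more errors in $R$ than $h'$ does. At the roots this gives the claim about the output.

**Running Time:** Put $B=192r$. Give a cell the weight $|R|B^b\phi$, where $\phi$ is $2^{-\ell}$, $r$ or $3r$ for a two-signed, one-signed or signless cell. We show that the children of a cell weigh no more in total than the cell.

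Losing $j\ge1$ paths multiplies $B^b\phi$ by at most $3r\,2^jB^{-j}\le32^{-j}$.

- For Augment, the ratio of weights is at most $16/32+1/2=1$.
- For Split, the children on $R'$ have total weight at most $(9/32)^j|R'|B^b2^{-\ell}$, and the sets $R'$ are disjoint.
- In a one-signed cell, each of the $r$ pivots contributes at most $|R|B^b$.
- In a signless cell, each of the three pivots contributes at most $r|R|B^b$.

The integer $2b-\ell$ lies in $[0,2k]$. Augment decreases it, while the other rules shrink $R$ without increasing it. The depth is therefore at most $|V(G)|+2k$, and the total weight of all cells is at most $rB^kN^{O(1)}$.

A two-signed cell takes time $3^{|F|+|X|}N^{O(1)}\le27^\ell N^{O(1)}$ and has weight at least $(B/2)^\ell\ge27^\ell$. Any other cell takes time $rN^{O(1)}$ and has weight at least $r$. The bound follows. □

## 3. Noisy Labels

### 3.1. Arbitrary Noise

In Lemma 1, the only loss relative to $h$ comes from filling one-signed cells. If filling a cell is much worse than $h$, then $h$ is correct on a noticeable fraction of the probes that filling gets wrong. A random pivot is then likely to agree with $h$.

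**Theorem 2.** *There is an absolute constant $c$ with the following property. Given $U$, $L$, $k$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, a randomized algorithm outputs, in time $(c/\gamma)^kN^{O(1)}\log\frac1\delta$, a hypothesis that is compatible with $U$ and has at most $k$ non-indicators. With probability at least $1-\delta$, it makes at most $(1+\gamma)\mathrm{OPT}_k$ errors on $L$.*

*Proof.* We may assume $\gamma\ge1/(|L|+1)$, since at that value the guarantee is already exact. Run Algorithm 1 with $r=\lceil2/\gamma\rceil$, and let $h$ attain $\mathrm{OPT}_k$.

**Approximation Ratio:** Consider a one-signed cell reached in a descent along $h$, and let $e$ be the number of errors of $h$ in $R$. Filling makes $|M|$ errors. If $|M|\le(1+\gamma)e$, we stop there.

Otherwise call the cell *critical*. Then $h$ is correct on more than a $\gamma/(1+\gamma)\ge\gamma/2$ fraction of $M$. With probability at least $1-(1-\gamma/2)^r>1/2$, some pivot agrees with $h$, and we continue through it.

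If this succeeds at every critical cell, then $h'$ makes at most $(1+\gamma)\mathrm{OPT}_k$ errors. By Lemma 1, so does the output.

**Bounding the Number of Critical Cells:** A critical region is connected, contains a vertex of sign $-y$, and is adjacent to a vertex of sign $y$. So it contains a non-indicator of $h$.

Between two nested one-signed cells, the budget drops. Indeed, the child of the outer cell either has a smaller budget already, or is two-signed and acquires a path at the next step. Paths disappear only when the budget drops. Since the slack does not decrease, the inner cell contains strictly fewer non-indicators.

The sets $Z(h)\cap R$ of the critical cells are therefore distinct, nonempty, and pairwise nested or disjoint. There are at most $2k$ of them. Exposing the random choices from the top down, we find that a run succeeds with probability at least $4^{-k}$.

**Running Time:** Keep the best of $\lceil4^k\ln\frac1\delta\rceil$ independent runs and apply Lemma 1. □

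Theorem 2 gives a semi-supervised learner for arbitrary label distributions. Let $\eta$ be the least error of a hypothesis that has at most $k$ non-indicators and is fully compatible with $D$. With $O((n+\log\frac1\delta)/\epsilon)$ unlabeled examples, every hypothesis compatible with $U$ lies in $C_{D,\chi}(\epsilon)$, except with probability $\delta$. By Bernstein's inequality,

$$O\left(\frac1{\gamma\epsilon}\log\frac{|C_{D,\chi}(\epsilon)|}{\delta}\right)$$

labeled examples give $|\mathsf{err}_L-\mathsf{err}_D|\le\gamma\,\mathsf{err}_D+\epsilon$ throughout that set, again except with probability $\delta$. For $\gamma\le1/2$, a successful run then has error at most $(1+7\gamma)\eta+5\epsilon$.

### 3.2. The Exponent $k$ is Optimal

We use the randomized form of the Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi, 2001). It states that for every $\rho>0$ there is a width $w$ such that $w$-SAT on $m$ variables has no bounded-error algorithm running in time $O(2^{(1-\rho)m})$. The reduction lists partial assignments, as in Pătraşcu and Williams (2010).

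**Theorem 3.** *Under SETH, no algorithm achieves the guarantee of Theorem 2 with $\delta=1/3$ in time $f(k)(1/\gamma)^{(1-\rho)k}N^a$, for any function $f$ and constants $\rho\in(0,1)$ and $a\ge1$.*

*Proof.* Fix $w\ge2$ and $k\ge2a(w+2)/\rho$. Divide the $m$ variables of a $w$-CNF formula into $k$ groups of size at most $\lceil m/k\rceil$. Let $\nu\le k2^{\lceil m/k\rceil}$ be the total number of assignments to single groups.

Create a variable $s$, and two variables $p,p'$ for each such partial assignment. The set $L$ contains $\nu+1$ copies of $(\{s\},+)$ and one copy of each $(\{p'\},-)$. Besides these examples, $U$ contains all pairs $\{s,p\}$ and $\{p,p'\}$, and all *conflicts*. A conflict is a pair of assignments to the same group, or a set of at most $w$ assignments to distinct groups that falsifies a clause.

A compatible hypothesis with at most $\nu$ errors has $h(s)=+$. It can then have $h(p')=-$ only if $h(p)=0$. So $\mathrm{OPT}_k\ge\nu-k$, and equality requires $k$ non-indicators $p$ that contain no conflict. These form a satisfying assignment.

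Conversely, given a satisfying assignment, set its $k$ variables $p$ to $0$, their partners to $-$, and everything else to $+$. This is compatible and makes $\nu-k$ errors.

With $\gamma=1/\nu$ we have $(1+\gamma)(\nu-k)<\nu-k+1$, so the algorithm decides satisfiability. Since $N=O(\nu^{w+2})$, the total time is $2^{(1-\rho/2)m}m^{O(1)}$. This holds for every $w$, which contradicts SETH. □

### 3.3. Random Classification Noise

Now let the labels come from a target $h^*$ that is fully compatible with $D$. Each label is flipped independently with probability $\alpha<1/2$. Put $\beta=1-2\alpha$.

Like Balcan et al., we take a majority vote for each frequent variable. We use the vote only to forbid the opposite sign. This is harmless for a non-indicator, so we do not need to see the non-indicators in $L$.

**Algorithm 2** Learning a Compatible Hypothesis under Random Classification Noise

```
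Input: data sets U and L, parameters k, α, δ
Create fixed variables s(+) and s(−) with the corresponding signs
for each v in at least t = ⌈(2/β²) ln(4n/δ)⌉ examples of L do
    Let y be the majority label of these examples
    Add the example {v, s(y)} to U
Output: the result of Algorithm 1 with r = 1, restricted to V
```

**Theorem 4.** *Suppose $h^*$ has at most $k$ non-indicators and $\epsilon,\delta\in(0,1/2]$. With*

$$m_u=O\left(\frac{n+\log(1/\delta)}{\epsilon}\right)\quad\text{and}\quad m_l=O\left(\frac{\log|C_{D,\chi}(\epsilon)|}{\epsilon(1-2\alpha)^2}\log\frac n\delta\right)$$

*unlabeled and labeled examples, Algorithm 2 runs in time $2^{O(k)}N^{O(1)}$. With probability at least $1-\delta$, its output is compatible with $U$, has at most $k$ non-indicators, and has error at most $\alpha+\epsilon$.*

For comparison, Theorem 7 of Balcan et al. uses $O\big(\beta^{-2}\big[\frac1{\epsilon_0}+\frac{\log|C_{D,\chi}(\epsilon)|}{\epsilon^2}\big]\log^2\frac n\delta\big)$ labels. Both algorithms take polynomial time when $k=O(\log n)$.

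*Proof.* **Rare Variables:** Let $\Lambda=\log_2|C_{D,\chi}(\epsilon)|$. The two constant hypotheses show that $\Lambda\ge1$. Call a variable *rare* if it occurs with probability less than $\epsilon/(12\Lambda)$.

There are at most $\Lambda$ rare variables. Otherwise, changing $h^*$ arbitrarily on $\lfloor\Lambda\rfloor+1\le2\Lambda$ of them would give more than $2^\Lambda$ members of $C_{D,\chi}(\epsilon)$. So the examples containing a rare variable have mass at most $\epsilon/12$.

**Concentration:** Write $d(h)=\Pr[h(x)\ne h^*(x)]$ and $\Delta(h)=\mathsf{err}_L(h)-\mathsf{err}_L(h^*)$. Each of the following fails with probability at most $\delta/4$.

1. Every hypothesis compatible with $U$ lies in $C_{D,\chi}(\epsilon/12)$. This is a union bound over $3^n$ hypotheses.
2. Every variable that is not rare occurs at least $t$ times in $L$. This follows from the Chernoff bound when $m_l\ge48\Lambda t/\epsilon$.
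3. Every vote for an indicator of $h^*$ returns its sign. By Hoeffding's inequality, each vote fails with probability at most $e^{-t\beta^2/2}$.
4. Every $h\in C_{D,\chi}(\epsilon)$ satisfies $|\Delta(h)-\beta d(h)|\le\beta d(h)/2+\beta\epsilon/8$. Here $\Delta(h)$ is an average of independent variables in $[-1,1]$ with mean $\beta d(h)$ and second moment $d(h)$. Bernstein's inequality bounds each failure probability by $2e^{-\Omega(m_l\beta^2\epsilon)}$.

**Generalization Error:** Assume all four events. By event 3, $h^*$ is compatible with the added examples. Descend along $h^*$, stopping at every one-signed cell. Lemma 1 gives a compatible $h'$ with $Z(h')\subseteq Z(h^*)$, such that the output $\hat h$ has $\Delta(\hat h)\le\Delta(h')$.

Let $v$ be an indicator of $h^*$ that is not rare. Then $h'(v)\ne0$, and the example added for $v$ forces $h'(v)=h^*(v)$. So $h'$ and $h^*$ agree on every example that is compatible with both and contains no rare variable. Hence $d(h')\le\epsilon/6$.

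Event 4 now gives $d(\hat h)\le3d(h')+\epsilon/2\le\epsilon$. The error of $\hat h$ is $\alpha+\beta d(\hat h)\le\alpha+\epsilon$. □

## 4. Any Number of Classes

Now let hypotheses be maps $h:V\to\{0,1,\dots,q\}$. Such a map is compatible with $x$ when exactly one nonzero class occurs in $x$, and that class is its label for $x$.

Enumerating classes on the boundary of a cell would cost $q^{O(k)}$. We avoid this by showing that the classes of $O(k)$ adaptively chosen variables are determined by $O(k)$ yes/no answers.

### 4.1. Identifying Components

Let $G$ be a graph with terminals $s_1,\dots,s_q$. Let $K$ be an unknown set of at most $k$ non-terminals that separates the terminals from one another. Write $u\sim v$ if $u$ and $v$ lie in the same component of $G-K$. We may ask whether $u\in K$ and whether $u\sim v$.

The idea is to pay for questions by collecting disjoint paths that must meet $K$. Between calls, we store the following.

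- *Exposed* vertices. These are known to be in $K$ and are deleted from $G$.
- *Named* vertices. These are outside $K$, and the relation $\sim$ among them is known. Initially they are the terminals.
- *Traps*. These are paths known to meet $K$. One end of a trap is adjacent to a designated named vertex, its *anchor*. A *double* trap has an anchor at each end, and its two anchors are inequivalent.

While handling a vertex $v$, we also store a set $A$ of vertices known to be equivalent to $v$, and a family of *leads*. A lead is a path from a neighbor of $A$ to a vertex known not to be equivalent to $v$, called its *tip*. Every lead therefore meets $K$.

A lead may have a *tail*. This is a possibly empty path that continues from the tip up to, but not including, a named anchor $a\not\sim v$. Traps, leads, tails, $A$ and the set of named vertices are all pairwise disjoint.

Let $W$ consist of the named vertices and the vertices on traps and tails. We regard the leads as a flow out of $A$. Its residual graph has nodes $w_{\rm in}$ and $w_{\rm out}$ for each vertex $w\notin A$. Nodes of vertices in $W$ are *goals*. Every other such vertex $w$ has these outgoing arcs:

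- $w_{\rm out}\to w'_{\rm in}$ for every neighbor $w'\notin A$, unless $w$ is a tip;
- $w_{\rm in}\to w_{\rm out}$, if $w$ is on no lead;
- $w_{\rm out}\to w_{\rm in}$, if $w$ is on a lead, and also $w_{\rm in}\to w'_{\rm out}$ if $w'$ immediately precedes $w$ on that lead.

A node is *open* if it is a goal or can reach one, and *closed* otherwise.

**Subroutine 3** Identify($v$)

```
if v is named then return its component
Ask whether v ∈ K; if so, return this fact
if v is on a trap then set A = ∅ and do step 1c with u = v
else set A = {v}
Repeat the first applicable step:
1. Some neighbor of A has an open in-node.
   Take a shortest residual path from such a node to a goal,
   and let u ∈ W be the goal's vertex. Ask whether u ∈ K and whether u ~ v.
   a. Neither holds: augment along the path without its last arc.
      The vertex just before u becomes a new tip.
   b. u ∈ K: expose u and dissolve its trap or tail.
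   c. u ~ v: if u is named, finish with its component.
      Ask about the anchors of the trap or tail of u.
      If one is equivalent to v, finish with its component.
      Otherwise dissolve that trap or tail and add u to A.
      For each of its anchors a, the part strictly between u and a
      becomes a lead, with an empty tail anchored at a.
2. Some lead has an open out-node. Let u be the first such vertex on it.
   Ask whether u ~ v.
   Yes: add u to A and release the vertices before u.
   No: make u the tip. The vertices after u join the tail
       if there is one, and are released otherwise.
3. Finish with a new component.
On finishing, name A and turn each lead, together with any tail, into a trap.
```

**Lemma 5.** *On any $m$ vertices presented one at a time, Subroutine 3 correctly determines for each whether it is in $K$ and which terminal, if any, it is equivalent to. It takes polynomial time and asks at most $8m+28k$ questions in total.*

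*Proof.* **Correctness:** In step 1a, the vertex $u$ is outside $K$ and $u\not\sim v$. So $u$ has no neighbor in $A$, and the vertex before it is not equivalent to $v$. Augmenting, and discarding any flow cycles, gives disjoint leads to all the old tips and to the new one. Tails stay with their tips.

In step 1c, the part between $u$ and $a$ is nonempty, because $u\not\sim a$ and neither is in $K$. Its last vertex is adjacent to $a$, so it is a valid tip.

In step 2, the vertex $u$ is not the tip, because the nodes of a tip can reach a goal only through the preceding out-node. Both outcomes therefore leave a valid lead. On finishing, a lead with a tail becomes a valid double trap.

Suppose the component of $v$ contains a named vertex. Take a path inside the component from $A$ that stops at its first vertex in $W$. Consider its last vertex in $A$ or on a lead. This vertex is not a tip, so the rest of the path shows that step 1 or step 2 applies. Hence step 3 is correct.

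**Counting Step 1:** Give a score of 4 to each exposed vertex, 3 to each double trap or lead with a tail, and 2 to every other trap or lead. These objects contain distinct vertices of $K$, so the total score is at most $4k$.

Step 2 and finishing preserve the score. Step 1a adds 2, and step 1b adds at least 1. If step 1c does not finish, it adds 1, 3 or 2, according to whether $u$ was on a single trap, a double trap or a tail. So step 1 occurs at most $m+4k$ times over all calls.

**Counting Step 2:** We claim that within one call, a closed node never becomes open. In step 1, new arcs leave only nodes on the augmenting path or former goals, and these were open. Discarding a flow cycle does not change reachability.

In step 2, the node $u_{\rm in}$ and all earlier nodes of the lead are closed. The node $u_{\rm out}$ and all later nodes are open. After "yes", new arcs join only earlier nodes. After "no", new goals and the sources of new arcs are all later nodes. This proves the claim.

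A "no" replaces a tip with an open in-node by a tip with a closed one. Step 1 creates at most two tips. So there are at most twice as many "no" answers as occurrences of step 1.

After a "yes", a simple residual path from $u_{\rm out}$ to a goal survives except for its first node, because it uses only open nodes. So the next step is step 1.

Step 1 asks at most four questions. The total is therefore at most $m+(4+2+1)(m+4k)=8m+28k$. □

### 4.2. Extension of Algorithm 1

We separate one class at a time from all the others. When a region no longer has both signs on its boundary, we guess the answers to Subroutine 3 to learn which classes remain there, and we choose a new class to separate.

**Theorem 6.** *Let $L$ have labels in any number of classes, and let the variables have nonnegative weights. Consider the hypotheses that are consistent with $L$, compatible with $U$, and have at most $k$ non-indicators. In deterministic time $2^{O(k)}N^{O(1)}$, one can find such a hypothesis whose non-indicators have minimum total weight, or report that none exists.*

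*Proof.* Instead of probes, create a fixed variable $s_y$ of class $y$ for each class, and add $x\cup\{s_y\}$ to $U$ for each $(x,y)\in L$. Let $h$ be an optimal solution and let $K=Z(h)$.

The hypothesis $h$ is constant on each component of $G-K$. We may assume that it gives class 1 to the components with no fixed variable. With truthful answers, Subroutine 3 then determines $h(v)$.

**Building the Cells:** The sign $+$ now stands for one chosen class, and $-$ for all the others. Augment and Split are unchanged.

At a root, and wherever Pivot would apply, present to Subroutine 3 the non-fixed vertices of $\partial R$ not yet presented on this branch. Continue the run inherited from the ancestors, and branch over all answers. If at most one class is reported on $\partial R$, counting the fixed variables, create a leaf. Otherwise choose one of the classes as $+$ and create the two-signed child $(R,\sigma,\emptyset,\emptyset,b)$.

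A non-fixed boundary vertex outside $F$ received its value from Augment or Split. These rules assign at most four vertices per unit decrease of $2b-\ell$. So at most $8k$ vertices are presented along any branch. By Lemma 5, a truthful branch uses at most $92k$ answers. We abandon a branch if it uses more, or if the subroutine cannot proceed on it.

**Number of Cells:** Give a cell the weight $|R|\,64^b\,2^{-\ell}\,2^t$, where $t$ is the number of answers still allowed. Losing $j$ paths again contributes a factor $32^{-j}$, so Augment and Split do not increase the total weight. Neither does branching on an answer.

Each choice of a new class is followed by Augment, so the depth is $O(n+k)$. There are therefore $2^{O(k)}N^{O(1)}$ cells.

**Following the Solution:** For any chosen class, the signed version of $h$ is compatible and has non-indicators $K$. We change the chosen class only when $F=\emptyset$, so the change does not affect the slack.

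The slack argument of Lemma 1 thus lets us descend along $h$, answering truthfully, to leaves whose boundaries carry at most one class of $h$. Fill each such leaf with that class, or with class 1 if there is none. This gives a solution $h'$ with $Z(h')\subseteq K$, which is also optimal.

**The Tables:** Each set $\partial R$ or $\partial R\cup X$ has at most $8k+|F|+|X|\le11k$ non-fixed vertices. Run Subroutine 3 afresh on such a set with every answer string of length $116k$. By Lemma 5, this gives a list of $2^{O(k)}$ class assignments that includes the restriction of $h$.

Index each table by the list for $\partial R$ and by the number of non-indicators, and minimize weight instead of errors. At a leaf, fill $R$ if the boundary assignment has at most one class. At Split, range over the list for $\partial R\cup X$, check the examples that meet $R$ only in $X$, and combine the best matching entries of any children on the components. At any other cell, take the best matching entry of any child.

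Every entry is compatible by construction. The boundary values of $h'$ in the descent are those of $h$, so they appear in the lists. The induction of Lemma 1 then shows that the output weighs no more than $h'$. The tables take time $2^{O(k)}N^{O(1)}$ in total. □

To obtain independent vertex multiway cut, take the edges of a graph as examples and its terminals as singletons with distinct labels. Adding a private variable to each edge removes the independence requirement.

The dependence on $k$ in Theorem 6 cannot be improved to $2^{o(k)}$ under the Exponential Time Hypothesis. This holds already for two classes, because the 3-SAT reduction of Balcan et al. uses two non-indicators per Boolean variable.

## References

Anand, A., Kipouridis, E., and Węgrzycki, K. Counting over unbreakable decompositions: A single-exponential parameterized algorithm for minimum bisection. arXiv:2611.08202, 2026.

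Balcan, M.-F., Berlind, C., Ehrlich, S., and Liang, Y. Efficient semi-supervised and active learning of disjunctions. *ICML*, 2013, with supplementary material.

Balcan, M.-F. and Blum, A. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.

Chen, J., Liu, Y., and Lu, S. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 2009.

Feige, U. and Mahdian, M. Finding small balanced separators. *STOC*, 2006.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 2001.

Kim, E. J., Kratsch, S., Pilipczuk, M., and Wahlström, M. Solving hard cut problems via flow-augmentation. *SODA*, 2021.

Kim, E. J., Masařík, T., Pilipczuk, M., Sharma, R., and Wahlström, M. On weighted graph separation problems and flow-augmentation. arXiv:2208.14841, 2022.

Kumabe, S. Single-exponential FPT algorithms for minimum bisection and matching cut via a new unbreakable decomposition. arXiv:2611.05982, 2026.

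Lokshtanov, D., Panolan, F., Saurabh, S., Sharma, R., and Zehavi, M. Covering small independent sets and separators with applications to parameterized algorithms. *ACM Transactions on Algorithms*, 2020.

Marx, D., O'Sullivan, B., and Razgon, I. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms*, 2013.

Pătraşcu, M. and Williams, R. On the possibility of faster SAT algorithms. *SODA*, 2010.
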